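# Approximate Global ML Estimation in Quasi-Polynomial Time for Trees of Bounded Submodels with Data from a Positive Recursive Model

Claude

*Autonomous unpublished manuscript*

Consider a recursive model of categorical variables, some of them latent, which is split into a given tree of $n$ submodels of bounded size and overlap. Suppose that the cases come from any recursive model on the same tree whose conditional probabilities are bounded below by a constant. We prove that a parameter value whose log-likelihood per case is within $\varepsilon$ of the global maximum can be found, with high probability, from polynomially many cases in time $\exp\{O(\log^{2m+1}(n/\varepsilon))\}$. Here $m$ is the largest number of cells of a separator. No rank, identifiability or genericity condition is needed, and the fitted model may be misspecified. Under the randomized exponential time hypothesis, the power of the logarithm must grow linearly with $m$. This lower bound uses misspecified models in which some tables are prescribed.

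KEY WORDS: Bayesian network; Global maximum; Latent variable; Model misspecification; Pilot estimate; Tree of submodels.

## 1 INTRODUCTION

A recursive model describes a large contingency table by a product of small conditional tables. If every variable is observed, each factor can be estimated separately. With latent variables the likelihood no longer separates, and it can have many local maxima. When the model is arranged as a tree of small submodels, the likelihood can still be evaluated quickly (Lauritzen and Spiegelhalter 1988), and so can an EM step (Lauritzen 1995). Neither fact tells us how to find the global maximum.

Kim and Kim (n.d.), building on Kim (2000), sought maximum likelihood (ML) estimates for models of any size by working along such a tree. Their hyper-EM algorithm fits the marginal tables of the submodels and passes estimates between neighbors. They give conditions under which the local estimates agree, but no guarantee of global optimality.

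Some restriction on the data is unavoidable. ML estimation for related latent models is NP-hard on arbitrary data (Abe and Warmuth 1992; Roch 2006). Even a correctly specified hidden Markov chain can encode the problem of learning parity with noise (Mossel and Roch 2006).

Efficient methods that return a fitted model are known for two-state trees (Cryan, Goldberg, and Goldberg 2001) and for trees with nonsingular transitions (Mossel and Roch 2006). Spectral methods estimate the observed distribution under rank conditions (Hsu, Kakade, and Zhang 2012; Parikh et al. 2012). These methods do not maximize the likelihood of a misspecified model. Their rank conditions are also restrictive, since the transition between two separators of a recursive model is often singular by design. The closest optimization result that we know is that of Cedillo Vayson de Pradenne and Cotler (2026), who fit tree tensor networks to quantum states. Their objective is built from a multilinear overlap, whereas ours contains a logarithm for every case.

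We show that the global maximum can be approximated in quasi-polynomial time if the submodels have bounded size and overlap and the data come from a model on the same tree with conditional probabilities bounded away from zero. The error $\varepsilon$ refers to the whole observed vector, not to a single variable. Each subtree passes a *list* of estimates to its parent, and a short list suffices whatever the remaining parameters are. We also show that, for this problem with misspecification allowed, the computing time is optimal up to the constant multiplying $m$, under a standard complexity hypothesis. Trimming lists in a dynamic program goes back to Ibarra and Kim (1975), and trimming by moments is related to the covers of Daskalakis and Papadimitriou (2015).

There are six sections. Section 2 states the conditions. Section 3 shows that a subtree has a short summary. Section 4 gives the method and the main result, Theorem 4.3. Section 5 proves the lower bound, and Section 6 discusses the limits of the results. An auxiliary density estimate is constructed in the Appendix.

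## 2 PRELIMINARIES AND TWO CONDITIONS

Let $\mathcal G$ be a directed acyclic graph on $V$, and let $O\subseteq V$ be the observed variables. A parameter $\theta$ consists of one conditional probability table for each variable, and $P_\theta$ is the resulting distribution of $X_O$.

A *tree of submodels* is a rooted tree of sets $V_1,\dots,V_n\subseteq V$ with two properties. Every family, meaning a variable together with its parents, lies in some $V_i$. The sets containing any given variable form a subtree. The *separator* $S_i$ is the intersection of $V_i$ with its parent.

> **Boundedness Condition:** Each submodel has at most $b$ variables and at most $b$ neighbors. Each variable has at most $b$ categories and lies in at most $b$ submodels.

We assume this condition throughout, and let $m$ be the largest number of cells of a separator. Such a tree exists whenever the numbers of categories and the degree and treewidth of the moral graph are bounded (Bodlaender and Engelfriet 1997).

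Fix $0<\varepsilon<1/3$ and put $L=\log(n/\varepsilon)$. In the parameter space $\Theta$, each table is either free or prescribed. Free tables may contain zeros. Prescribed tables, if any, have entries at least $\varepsilon/n$. For independent cases $x^{(1)},\dots,x^{(N)}$ from a distribution $P$ of $X_O$, let
$$\Lambda(\theta)=E_P\log P_\theta(X_O),\qquad \Lambda_N(\theta)=\frac1N\sum_{j=1}^N\log P_\theta(x^{(j)}).$$

> **Positivity Condition:** $P$ is the observed margin of a recursive model all of whose conditional probabilities are at least $\eta>0$. This model has submodels $V_i^*$ on the same tree, which satisfy the Boundedness condition and $V_i^*\cap O=V_i\cap O$.

The arrows and latent variables of the model generating $P$ may differ from those of $\mathcal G$.

Let $O_i$ consist of the observed variables that occur in the subtree rooted at $i$ but not in $S_i$.

**Definition 2.1.** $P$ *has $r$ classes* if, for every $i$, $X_{O_i}$ and $X_{O\setminus O_i}$ are conditionally independent given some variable with at most $r$ values.

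The Positivity condition implies this with $r=b^b$, by conditioning on a separator of the generating model.

**Definition 2.2.** A *pilot of accuracy $\delta$* is a program that computes a function $Q\ge0$ with $\sum_{x_O}|Q(x_O)-P(x_O)|\le\delta$.

Constants, including the degrees of polynomials, depend only on $b$, $r$ and $\eta$.

The following variant of a construction of Koehler and Mossel (2022) shows that small marginal tables are not enough under these conditions.

**Example 2.1.** Take a tree of height $D$ with a fair bit at the root. Each internal bit $B$ has three auxiliary fair bits $R_1,R_2,R_3$. Its six children are $R_j$ and $B\oplus R_j$, each flipped independently with probability $\eta=1/48$. Observe the root and the $6^D$ leaves.

Decode $B$ by a majority vote over the sums of the three pairs. By induction the error probability is at most $3(4\eta)^2=\eta$. Yet any set of fewer than $2^D$ leaves is independent of the root. Indeed, in each pair one child has fewer than $2^{D-1}$ of these leaves, which by induction say nothing about it, while the other child alone is independent of $B$.

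Relabeling the root therefore gives a second positive model, at total variation distance at least $1-2\eta$, with the same margins of every order up to $2^D$. No procedure given only those margins can be accurate for both. □

## 3 SUMMARIES OF A SUBTREE

We first discretize the parameters. Take an integer $G$ that is a large constant multiple of $\lceil n/\varepsilon\rceil$. Let $\Theta_0\subseteq\Theta$ consist of the parameters whose free entries are positive multiples of $1/G$. Given a row $(p_j)$, form $(\lfloor(G-b)p_j\rfloor+1)/G$ and distribute the remaining mass. Each new entry is at least $(1-b/G)p_j$. Thus every $\theta\in\Theta$ has a counterpart $\theta'\in\Theta_0$ with
$$P_{\theta'}(x_O)\ge e^{-\varepsilon/4}P_\theta(x_O)\quad\text{for all }x_O. \tag{3.1}$$
Also $\log|\Theta_0|=O(nL)$.

Assign each table to one submodel containing its family. Fix a non-root $i$, and write $X=X_{O_i}$ and $X'=X_{O\setminus O_i}$. A *candidate* $c$ is a choice, from the grid, of the tables assigned to the subtree of $i$. Multiply these tables and sum out the latent variables of the subtree that are not in $S_i$. The result is a positive vector $\nu_c(x)$ indexed by the cells of $S_i$.

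The remaining tables supply a nonnegative vector which depends on $x'$ and not on $c$. Scaling its largest coordinate to 1, we obtain
$$\log P_\theta(x,x')=f_c(x,\omega(x'))+\kappa(x'),\qquad f_c(x,\omega)=\log\langle\nu_c(x),\omega\rangle. \tag{3.2}$$
Here $\kappa$ does not depend on $c$, and $\omega(x')$ lies in the set $\Omega$ of nonnegative vectors with largest coordinate 1.

At most $b^3$ tables involve variables of $S_i$. Hence the ratios of the coordinates of $\nu_c(x)$ are polynomially bounded in $n/\varepsilon$, and $f_c$ has a polynomial Lipschitz constant on $\Omega$. Moreover $|f_c|\le B$ for some $B=O(nL)$.

The first theorem replaces $X'$ by a variable with polynomially many values.

**Theorem 3.1.** *Suppose that $P$ has $r$ classes, and let $0<\zeta,\alpha<1/2$. From a pilot of inverse-polynomial accuracy and polynomially many cases, one can construct polynomially many partitions of the range of $X'$, each with polynomially many cells, such that with probability at least $1-\alpha$ one of them satisfies*
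$$\sum_{x,x'}\big|P(x,x')-P(x\mid X'\in A(x'))P(x')\big|\le\zeta. \tag{3.3}$$
*Here $A(x')$ is the cell of $x'$, computable by at most $r$ calls to the pilot, and the polynomials are in $n,1/\zeta,1/\alpha$.*

Proof: Put $\xi=\zeta/(4r+12)$. Choose a polynomial $J$ with $J^r(1-\xi)^{J-r}\le\alpha/2$, and let the pilot have accuracy $\delta=\alpha\xi/(4J)$. Cap $Q$ at 1 and round it down to multiples of $\delta b^{-bn}$. Its accuracy is then $2\delta$.

Draw $x_1,\dots,x_J$ from the distribution of $X$. For each nonempty index set $I$ of size at most $r$, let $\lambda(x')=\max_{j\in I}Q(x_j,x')$. Obtain $q_j(x')$ by rounding $Q(x_j,x')/\lambda(x')$ down to a power of $1+\xi$, with $q_j=0$ if the numerator is zero. The vector $(q_j)_{j\in I}$ defines a partition with polynomially many cells.

Let $H$ be the class variable and $a(x)=P(H=\cdot\mid x)\in\mathbb R^r$. Call $x$ *good* for $I$ if
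$$a(x)=\sum_{j\in I}t_j(x)a(x_j)\quad\text{with all }|t_j(x)|\le1.$$
Choose $I$ to index a basis of maximal volume among the $a(x_j)$. By Cramer's rule every sampled point is good. (This is the barycentric spanner of Awerbuch and Kleinberg 2008.) A union bound over $I$ shows that, with probability at least $1-\alpha/2$, the points that are not good have probability at most $\xi$.

By Markov's inequality, with probability at least $1-\alpha/2$,
$$\sum_{j\le J}\sum_{x'}\big|Q(x_j,x')/P(x_j)-P(x'\mid x_j)\big|\le\xi.$$
For good $x$ we have $P(x'\mid x)=\sum_{j\in I}t_j(x)P(x'\mid x_j)$. Therefore the array
$$\lambda(x')\,1(x\text{ good})\,P(x)\Big|\sum_{j\in I}t_j(x)q_j(x')/P(x_j)\Big|$$
is within $(r+3)\xi$ of $P$ in $\ell_1$. On each cell this array has rank at most one.

Finally, suppose that a nonnegative array of total $p>0$ is within $e$ of a nonzero nonnegative array of rank one. Their column margins differ by at most $e$, and their normalized row margins by at most $2e/p$. So the first array is within $4e$ of the product of its own margins divided by $p$. The same bound is immediate if the second array is zero. Summing over the cells gives (3.3). □

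The second theorem shows that candidates can affect the rest of the model in only a few ways.

**Theorem 3.2.** *Let $\log(1/\gamma)=O(L)$. The functions $\omega\mapsto Ef_c(X,\omega)$, over all candidates $c$ and all distributions of $X$, can be covered by $\exp\{O(L^{2m+1})\}$ balls of radius $\gamma$ in the uniform norm on $\Omega$.*

Proof: By the Lipschitz bound, raising every coordinate of $\omega$ to at least $\xi$ changes $f_c$ by at most $\gamma/3$, for some $\xi=e^{-O(L)}$. The resulting vectors lie in $O(L^m)$ boxes $\prod_s[w_s/2,w_s]$. In such a box write $\omega_s=w_s(1-t_s)$ with $0\le t_s\le1/2$. Then
$$f_c(x,\omega)=\log\langle\nu_c(x),w\rangle-\sum_{j\ge1}\frac1j\Big(\sum_sp_s(x)t_s\Big)^j,$$
where $p_s(x)=\nu_c(x)_sw_s/\langle\nu_c(x),w\rangle$ is a probability vector.

Truncation at degree $O(L)$ costs at most $\gamma/3$. After taking expectations we have, on each box, a polynomial with $O(L^m)$ coefficients of magnitude $e^{O(L)}$. Recording each coefficient with $O(L)$ bits costs at most another $\gamma/3$. The total number of bits is $O(L^{2m+1})$. □

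## 4 GLOBAL ML ESTIMATION FOR A TREE OF SUBMODELS

The next theorem turns any sufficiently accurate density estimate into an approximate global ML estimate. It does not use positivity.

**Theorem 4.1.** *Assume the Boundedness condition, and suppose that $P$ has $r$ classes. There is a constant $C$ with the following property. Given a pilot of accuracy $(\varepsilon/n)^C$ and $N=\lceil(n/\varepsilon)^C\rceil$ cases, one can find $\hat\theta\in\Theta$ such that, with probability at least $1-\varepsilon/2$,*
$$\Lambda(\hat\theta)\ge\sup_\Theta\Lambda-\varepsilon\qquad\text{and}\qquad\Lambda_N(\hat\theta)\ge\sup_\Theta\Lambda_N-\varepsilon. \tag{4.1}$$
*This takes time $\exp\{O(L^{2m+1})\}$ and polynomially many calls to the pilot.*

Proof: Apply Theorem 3.1 at every non-root $i$, with $\zeta=\varepsilon/(16nB)$ and $\alpha=\varepsilon/(4n)$. Let $\mathcal A_i$ be the collection of all cells of all the partitions at $i$. Let $M$ be a polynomial bound on $|\mathcal A_i|$, and put $\gamma=\varepsilon/(64nM)$. Choose a grid $\Omega_0\subseteq\Omega$ of polynomial size such that moving $\omega$ to a nearest grid point changes every $f_c$ by at most $\gamma$.

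The *summary* of a candidate $c$ is the array
$$E_P\{f_c(X,\omega)1(X'\in A)\},\qquad \omega\in\Omega_0,\ A\in\mathcal A_i.$$
Estimate summaries by sample means over cases not used for the partitions. Since $\log|\Theta_0|$ and $B$ are polynomial, Hoeffding's inequality and a union bound give the following with probability at least $1-\varepsilon/4$. Every entry of every summary is estimated within $\gamma$, and $|\Lambda_N-\Lambda|\le\varepsilon/8$ on $\Theta_0$.

The method visits the submodels from the leaves to the root.

1. At submodel $i$, form all combinations of one candidate from each child's list with one grid value of the tables assigned to $i$.
2. If $i$ is not the root, keep a maximal subset whose estimated summaries are more than $4\gamma$ apart in the maximum norm. This is the list of $i$.
3. At the root, return the combination with the largest $\Lambda_N$.

*Length of the lists.* With $H$ the class variable at $i$, an entry of a summary equals
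$$\sum_hP(H=h,X'\in A)\,E\{f_c(X,\omega)\mid H=h\}.$$
Two retained candidates have true summaries more than $2\gamma$ apart. Hence, for some $h$, their conditional expectations cannot lie in the same ball of Theorem 3.2. Since $h$ takes at most $r$ values, a list has at most $\exp\{O(L^{2m+1})\}$ members. Each submodel has at most $b$ children, and a summary is computed in polynomial time by summing along the tree. This gives the time bound.

*Loss from trimming.* Suppose that $c$ is discarded. Some retained $c'$ then has a true summary within $6\gamma$ of that of $c$. Let $\theta\in\Theta_0$ be any extension of $c$, and obtain $\theta'$ by replacing $c$ with $c'$. By (3.2), with $g=f_c-f_{c'}$,
$$\Lambda(\theta)-\Lambda(\theta')=E_P\,g(X,\omega(X')).$$
Use a partition satisfying (3.3). Up to an error of $2B\zeta$, the last expectation is
$$\sum_AE\{g_A(\omega(X'))\mid X'\in A\},\qquad g_A(\omega)=E_P\{g(X,\omega)1(X'\in A)\}.$$
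We have $|g_A|\le6\gamma$ on $\Omega_0$, and so $|g_A|\le8\gamma$ on $\Omega$. Thus
$$|\Lambda(\theta)-\Lambda(\theta')|\le2B\zeta+8M\gamma=\varepsilon/(4n),$$
whatever the tables outside the subtree are.

Now start from a maximizer of $\Lambda$ on $\Theta_0$ and follow the order of the method. When $i$ is reached, the restriction of the current parameter to its subtree is one of the combinations in step 1. If that combination is discarded, make the replacement above. This leaves the disjoint subtrees untouched. We arrive at a combination at the root having lost at most $\varepsilon/4$. Together with (3.1) and the bound on $|\Lambda_N-\Lambda|$, this gives both inequalities in (4.1). □

It remains to supply a pilot. It need not belong to any latent-variable model.

**Theorem 4.2.** *Under the Boundedness and Positivity conditions, a pilot of accuracy $\delta$ can be constructed with probability at least $1-\delta$. The number of cases and the times for construction and evaluation are polynomial in $n/\delta$.*

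Proof: See the Appendix.

**Theorem 4.3.** *Under the Boundedness and Positivity conditions, a parameter $\hat\theta\in\Theta$ satisfying (4.1) can be found, with probability at least $1-\varepsilon$, from polynomially many cases in time $\exp\{O(\log^{2m+1}(n/\varepsilon))\}$. If $P$ belongs to the fitted model, the first inequality says that $\mathrm{KL}(P\,\|\,P_{\hat\theta})\le\varepsilon$.*

Proof: Construct a pilot by Theorem 4.2 and apply Theorem 4.1 with $r=b^b$, using separate cases for the partitions and the summaries. The bound on $|\Lambda_N-\Lambda|$ is uniform over the fixed set $\Theta_0$, so $\Lambda_N$ may include the cases used for the pilot. □

## 5 A LOWER BOUND ON THE COMPUTING TIME

The many coefficients in Theorem 3.2 are not an artifact of its proof. Each can carry a separate constraint across a single separator.

We use the randomized exponential time hypothesis in the following form (see Impagliazzo, Paturi, and Zane 2001). No bounded-error algorithm decides the satisfiability of $k$ clauses, each with at most three literals, in time $2^{o(k)}$.

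**Theorem 5.1.** *Let $d\ge2$ and $m=14d+7$. Under this hypothesis, no randomized algorithm attains the guarantee on $\Lambda$ in Theorem 4.3 in time $\exp\{O(\log^a(n/\varepsilon))\}$ with $a<(d-1)/3$, for all models with separators of at most $m$ cells and $b=b(d)$. This holds even if the observed variables are independent fair bits. The models used are misspecified and have prescribed tables.*

Proof: By the usual linear-size reduction, we may suppose that each variable of the formula occurs at most four times. Call the variables *left items* and the clauses *right items*. Pad each side to $k$ items, with $k$ a power of 2. Give each item four *slots*, so that each side has $M=4k$ slots.

Each occurrence $e$ of a variable in a clause takes one slot of that variable and one of that clause. Give $e$ its own multi-index $\alpha_e\in\mathbb N^d$, with odd first coordinate and even sum $J$. This is possible with $J=O(k^{1/(d-1)})$. Put $h=1/(2MJ^J)$.

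*The model.* Each item has two latent root variables $S$ and $S'$, whose distributions are the only free tables. Their values are the two truth values of a variable, or the at most seven satisfying assignments of a clause. An observed bit $W$ is zero with probability $2/3$ if $S=S'$, and $3/4$ otherwise.

A value of $S$ gives a sign to each used slot of its item. On the left, $s_e=1$ if and only if the variable is true. On the right, $s'_e=-1$ if and only if the assignment makes that variable true. Thus the two sides agree on $e$ exactly when $s_es'_e=-1$.

Each slot has $2^{J-1}$ leaves, indexed by signs $\sigma_1,\dots,\sigma_{J-1}$. Define $\sigma_J$ by requiring $\chi(\sigma)=\prod_j\sigma_j$ to equal the sign of the slot. Write $\alpha_e=u_1+\dots+u_J$ as a sum of coordinate vectors. The leaf has a latent variable $Y$, equal to zero or a signed coordinate vector of $\mathbb R^d$, with mean
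$$p=h\sum_j\sigma_ju_j.$$
In unused slots $Y=0$.

Arrange the leaves of each side in a complete binary tree in which the items are subtrees. Pass $S$ down its subtree by copies. Each internal node has an observed fair bit, which selects a child, and a latent $Y$ that copies the $Y$ of that child. If $Y$ and $Y'$ are the values at the two tops, a last observed bit is zero with probability $(1+\langle Y,Y'\rangle)/2$.

Take one submodel for each tree node and one for the last bit. A separator contains one $Y$ and at most one copy of an $S$, so it has at most $7(2d+1)=m$ cells. The Boundedness condition holds, and $n=O(k2^J)$.

*The likelihood.* Let the data be fair bits, and put $\Delta=P_\theta(S\ne S')$ for each item. Up to a constant,
$$\Lambda(\theta)=\sum_{\text{items}}\tfrac12\log\big\{(\tfrac23+\tfrac\Delta{12})(\tfrac13-\tfrac\Delta{12})\big\}+E\,\phi(\langle p,p'\rangle),\qquad\phi(t)=\tfrac12\log(1-t^2). \tag{5.1}$$
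Here $p$ and $p'$ are the conditional means of $Y$ and $Y'$ given all observed bits but the last.

For one item, concentrate both $S$ and $S'$ at a mode of $S$. By concavity, the sum in (5.1) gains at least $\Delta/16$. Before the change, the posterior probability that $S$ differs from this mode was at most $4\Delta/3$. So the last term changes by at most $6(hJ)^4\Delta\le\Delta/16$. Any parameter can therefore be rounded to a choice of values for the items without lowering $\Lambda$.

Consider such a choice, and suppose that the used slots $e$ and $e'$ are selected. The last term of (5.1) is then
$$E\big[\{1+s_e\chi(\sigma)\}\{1+s'_{e'}\chi(\sigma')\}\phi(\langle p,p'\rangle)\big]$$
with independent uniform signs. Reversing all the signs attached to the first coordinate preserves $\langle p,p'\rangle$ and reverses both $\chi(\sigma)$ and $\chi(\sigma')$. So the terms linear in $s_e$ or $s'_{e'}$ vanish.

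For the bilinear term, expand $\phi(t)=-\sum_{j\text{ even}}t^j/j$. Powers below $J$ contribute nothing, because their degree in $\sigma$ is below $J$. If $\beta$ is a multi-index with sum $J$, then $E\{\chi(\sigma)p^\beta\}=h^J\alpha_e!\,1(\beta=\alpha_e)$. Powers above $J$ contribute at most $(hJ)^{2J+4}$ in total. Consequently
$$\Lambda=\text{constant}+\frac{h^{2J}}{M^2}\Big\{-\sum_e(J-1)!\,\alpha_e!\,s_es'_e+R\Big\},\qquad|R|\le M^2h^4J^{2J+4}\le\tfrac14.$$
If the formula is satisfiable, every parameter within $h^{2J}/M^2$ of the maximum thus rounds to a satisfying assignment.

To make all prescribed entries at least $\varepsilon/n$, mix the tables of the copies, the $Y$'s and the last bit with uniform distributions, with weight $b\varepsilon/n$. Among the observed bits this affects only the conditional distribution of the last one, by $O(\varepsilon)$. Hence $\Lambda$ changes by $O(\varepsilon)$. Take $\varepsilon$ to be a small constant multiple of $h^{2J}/M^2$. Then
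$$\log(n/\varepsilon)=O(J^2\log J+J\log k)=O(k^{3/(d-1)}),$$
and the supposed algorithm would decide satisfiability in time $2^{o(k)}$. □

## 6 CONCLUDING REMARKS

Under the two conditions, divide-and-conquer can reach the global maximum of the likelihood to any prescribed accuracy. It must pass lists in place of single estimates, and it must use more of the data than small marginal tables. Theorems 4.3 and 5.1 show that, under the randomized exponential time hypothesis, the power of the logarithm in the computing time is of order $m$.

The Positivity condition enters only through the pilot and the bound on the number of classes. Any other density estimate of sufficient accuracy can be used in Theorem 4.1. The condition cannot simply be dropped, since by the example of Mossel and Roch (2006) this would give a quasi-polynomial algorithm for parity with noise.

The constants in our bounds are very large, and we make no claim of practical speed. The guarantee concerns the likelihood, since the parameters need not be identifiable. We have not decided whether polynomial time is possible when the model is correctly specified, or when every table is free.

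## APPENDIX: PROOF OF THEOREM 4.2

Here we take $\delta<1/3$ and $L=\log(n/\delta)$, and "polynomial" refers to $n/\delta$. Each estimation step uses fresh cases and has inverse-polynomial failure probability. Estimated functions may be rounded to $O(L)$ bits, which affects only constants.

### A.1 Reduction to Shallow Trees

Assign each variable of the generating model to the highest submodel containing it. Cut the tree after every $b$ levels, and let $H_u$ collect the variables assigned to the piece $u$. Each family lies in one piece or in two adjacent pieces. Hence $(H_u)$ is Markov on a tree of bounded degree, with a bounded number $q$ of states.

Only boundedly many tables involve $H_u$. After decreasing $\eta$, we may therefore assume that $\eta\le1/2$ and that each value of $H_u$ has probability at least $\eta$ given any other nodes. Let $Y_u$ be the observed part of $H_u$.

Order the nodes so that every initial segment is connected. It suffices to estimate the distribution of each $Y_u$ given its predecessors with mean $\ell_1$ error $\delta/n$. The product of these estimates is then a pilot of accuracy $\delta$.

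Root the initial segment ending with $u$ at $u$. Discarding the observations below depth $D$ costs at most $2n(1-\eta)^D$. To see this, reveal the discarded subtrees one at a time. Given the data, the path from such a subtree to $u$ is a Markov chain whose transitions do not depend on the data in that subtree. Each transition is proportional to a prior transition, with entries in $[\eta,1]$, times a likelihood. It therefore dominates $\eta$ times a fixed distribution, and contracts total variation by $1-\eta$.

We are left with estimating the conditional distribution of the root observation in a tree of height at most $D=O(L)$.

### A.2 Three Lemmas

Give the root a parent with one state, and write $p(u)$ for the parent of $u$. Let $X_u$ be the observations in the subtree of $u$, with distribution $P_u$. Define the vector $\mu_u(x)$ by
$$\mu_u(x)_h=P(X_u=x\mid H_{p(u)}=h)/P_u(x)\in[\eta,1/\eta].$$

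The *block of depth $\ell$* at $u$ has as its inner nodes those at depth less than $\ell$ below $u$. Their observations form a vector $y$. Its frontier nodes $1,\dots,d$ are those at depth $\ell$. Define the multilinear maps
$$U_y(v_1,\dots,v_d)_h=E\Big\{1(Y_{\rm inner}=y)\prod_i(v_i)_{H_{p(i)}}\Bigm|H_{p(u)}=h\Big\},\qquad Z_y=\sum_h\pi_h(U_y)_h,$$
where $\pi_h=P(H_{p(u)}=h)\ge\eta$. Write $U$ and $Z$ for their values at $v_i=\mu_i(x_i)$.

Unmarked integrals and norms refer to the measure $\rho$, which is counting measure on $y$ times $\prod_iP_i$. Up to normalization, $\rho$ can be sampled by taking the $x_i$ from different cases. The density of $P_u$ with respect to $\rho$ is $Z$, and $\mu_u=U/Z$.

For arguments with entries in $[\eta,1/\eta]$, $Z_y$ lies between positive constants depending on $\ell$. Changing one such argument changes $Z_y$ by a factor of at most $\eta^{-2}$.

**Lemma A.1.** *Let $M_1,\dots,M_d$ be independent random vectors such that $EM_i$ and $EM_iM_i^T$ have nonnegative entries. Put $\kappa_\ell^2=\eta^{-2}(1-\eta^2)^\ell$. For all $y$ and $h$,*
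$$\operatorname{Var}U_y(M)_h\le\kappa_\ell^2\{EZ_y(M)\}^2+C_\ell\operatorname{Var}Z_y(M).$$

Proof: Put $W_i=M_i$ on the frontier. At an inner node $a$ put $W_a=T_aw_a$. Here $T_a$ is the transition matrix into $a$, and $w_a$ is the coordinatewise product of the children's vectors and the indicator of the states consistent with $y_a$. Then $W_u=U_y(M)$.

Let $W_a=\sum_SW_a^S$ be the orthogonal decomposition over subsets $S$ of the frontier (Efron and Stein 1981). Let $\sigma_a(S)$ count the inner nodes in the subtree of $a$ that have a descendant in $S$. With $t=1/(1-\eta^2)$, set
$$\Gamma_a=\sum_St^{\sigma_a(S)}E\,W_a^S(W_a^S)^T.$$

We claim that $\Gamma_a$ has nonnegative entries. On the frontier this is the hypothesis. At an inner node, let $\Gamma'$ be the entrywise product of the children's matrices, with the rows and columns inconsistent with $y_a$ set to zero. By independence,
$$\Gamma_a=t\,T_a\Gamma'T_a^T-(t-1)(EW_a)(EW_a)^T.$$
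The matrix $\Gamma'$ has nonnegative entries by induction, and $\Gamma'-(Ew_a)(Ew_a)^T$ is positive semidefinite. So every entry of $T_a\Gamma'T_a^T$ is at least $\eta^2\mathbf 1^T\Gamma'\mathbf 1\ge\eta^2(\mathbf 1^TEw_a)^2$. The coordinates of $EW_a$ lie between 0 and $\mathbf 1^TEw_a$. Since $t\eta^2=t-1$, the claim follows.

Thus $\eta^2(\Gamma_u)_{hh}\le\pi^T\Gamma_u\pi$. Every nonempty $S$ has $\sigma_u(S)\ge\ell$, so the left side is at least $\eta^2t^\ell\operatorname{Var}U_y(M)_h$. The right side is at most $\{EZ_y(M)\}^2+C_\ell\operatorname{Var}Z_y(M)$. □

The next two lemmas are versions of least-squares density ratio estimation (Kanamori, Hido, and Sugiyama 2009) and low-rank approximation by sampling (Frieze, Kannan, and Vempala 2004). In both, the cost is polynomial in $M$, $1/\xi$ and the inverse failure probability.

**Lemma A.2.** *Let $R$ be the density of one distribution with respect to another, where both can be sampled and $0<c\le R\le C$. If $R$ is within $\xi$ in $L^2$ of the span $F$ of $M$ given functions, one can find $\tilde R$ with values in $[c/2,2C]$ and $\|\tilde R-R\|\le C'\xi$, where $C'$ depends only on $c$ and $C$.*

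Proof: Let $\bar f$ be $f$ truncated to $I=[c/2,2C]$. Draw $V$ from the reference distribution and $V'$ from the other. The loss $J(f)=f(V)^2-2f(V')$ has mean $\|f-R\|^2-\|R\|^2$. The convex loss
$$J^+(f)=J(f)+(2+c)\{\operatorname{dist}(f(V),I)+\operatorname{dist}(f(V'),I)\}$$
is at least $J(\bar f)$. Minimize its sample mean over $F$, which is a convex quadratic program.

The projection $f^*$ of $R$ on $F$ satisfies $\operatorname{dist}(f^*,I)\le(f^*-R)^2/(2c)$. Hence the nonnegative variable $J^+(f^*)-J(\bar f^*)$ has mean $O(\xi^2)$. By Markov's inequality its sample mean is $O(\xi^2)$ with probability at least $1/2$.

The functions $\bar f$, and likewise their squares, form a bounded class of pseudo-dimension at most $M$. For such classes a polynomial sample makes all sample means accurate within $\xi^2$ (Haussler 1992). On these events the truncated minimizer has squared error $O(\xi^2)$. Repeat logarithmically many times and keep the run with the smallest sample mean of $J(\bar f)$. □

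**Lemma A.3.** *Let $G(x,x')$ be a given function, bounded by a constant $C$, on a product of two probability spaces that can be sampled. Suppose that $G$ is within $\xi$ in $L^2$ of a sum of $q$ products $g(x)g'(x')$. One can find functions $\psi_1,\dots,\psi_q$ of $x$, bounded by $C$, such that for every space $F$ of functions of $x$ with dimension at most $M$, where $M\ge q$, the projection $\Pi_F$ satisfies*
$$\|G-\Pi_FG\|\le3\xi+\Big\{\sum_s\operatorname{dist}(\psi_s,F)^2\Big\}^{1/2}.$$

Proof: Sample columns $G_j=G(\cdot,x'_j)$ for $j\le J$. Their empirical second-moment operator has mean squared error $O(1/J)$, both in trace and in Hilbert–Schmidt norm. So for polynomial $J$, the quantity $J^{-1}\sum_j\operatorname{dist}(G_j,F)^2$ is within $\xi^2$ of $\|G-\Pi_FG\|^2$ for all such $F$.

By sampling $x$, estimate the matrix $(\langle G_j,G_k\rangle/J)$ within $\xi^2/(2q)$ in operator norm. Let $v^1,\dots,v^q$ be leading orthonormal eigenvectors of the estimate, and put $\psi_s=J^{-1/2}\sum_jv_j^sG_j$. Then $|\psi_s|\le C$. The best $q$-dimensional space has empirical squared error at most $2\xi^2$, so
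$$J^{-1}\sum_j\Big\|G_j-J^{1/2}\sum_sv_j^s\psi_s\Big\|^2\le3\xi^2.$$
The triangle inequality and orthonormality give the result. □

### A.3 Construction of the Estimate

For every node $u$ we construct a family of functions of $X_u$, each with a nonnegative integer *grade*. Let $F_{u,k}$ be the span of those of grade at most $k$. The functions of grade 0 will be the indicators of a partition with at most a constant number $N_0$ of cells.

Put
$$a_k(\lambda)=2^{-\lambda k}(k+1)^{-2},\qquad\lambda_u=1-\operatorname{height}(u)/(2D).$$
We show that, coordinatewise in $L^2(P_u)$,
$$\operatorname{dist}(\mu_u,F_{u,k})\le\beta a_k(\lambda_u),\qquad0\le k\le k^*. \tag{A.1}$$
The constants are chosen in the following order: a depth $\ell$, a small $\beta$, a depth $\ell'\ge\ell$, and a mesh $\gamma$. Finally, $k^*$ is a large constant multiple of $L$.

If $u$ has height less than $\ell$, take the partition into single values. Otherwise assume (A.1) for the proper descendants of $u$. Write $a_k=a_k(\lambda_u+1/(2D))$ and $\xi=\beta a_{k^*}$.

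For any block of constant depth at $u$, multilinearity shows that $Z$ is within $O(\xi)$ of the span of the products $1(y=y_0)\prod_if_i$ with $f_i\in F_{i,k^*}$. Lemma A.2 gives an estimate $\tilde Z$ with error $O(\xi)$. Since $Z$ is linear in each $\mu_i$, Lemma A.3 applied to $\tilde Z$ gives functions $\psi_{i,1},\dots,\psi_{i,q}$ for each frontier node $i$.

**Grade zero.** Use the block of depth $\ell'$. Partition the values of $X_u$ according to $y$ and the $\psi_{i,s}$ rounded to multiples of $\gamma$. Let bars denote conditional means under $\rho$ given this partition. By Lemma A.3, $\|Z-\bar Z\|\le C_{\ell'}(\xi+\gamma)$. Also
$$Z\,|(\mu_u)_h-\bar U_h/\bar Z|\le|U_h-\bar U_h|+\eta^{-1}|Z-\bar Z|.$$
Within a cell the $\mu_i$ are independent under $\rho$, so Lemma A.1 applies. Since $\int\bar Z=1$, it follows that
$$\operatorname{dist}(\mu_u,F_{u,0})^2\le\eta^{-1}\{\kappa_{\ell'}+C_{\ell'}(\xi+\gamma)\}.$$
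Choose $\ell'$, $\gamma$ and $k^*$ so that this is at most $(\beta/8)^2$. This proves (A.1) for $k=0,1$.

**Higher grades.** Now use the block of depth $\ell$. From here on, $C$ may depend on $\ell$ but not on $\beta$, $\ell'$ or $\gamma$.

Let $Z_i$ be $Z$ with $\mu_i$ replaced by the vector of ones. It is the density of the observations other than $x_i$, and Lemma A.2 gives an estimate $\tilde Z_i$ with error at most $C\xi$. Set
$$\hat Z=\max(\tilde Z,\ \eta\max_i\tilde Z_i).$$
Because $Z\ge\eta Z_i$, we still have $\|\hat Z-Z\|\le C\xi$.

Add the $\psi_{i,s}$ of this block, with grade 1, to the family of $i$. Call the resulting spaces $F'_{i,k}$. The new functions at $u$ are
$$1(y=y_0)\prod_if_i(x_i)\big/\hat Z,\qquad\text{with grade }1+\sum_i\operatorname{grade}(f_i).$$
The generating functions that count these by grade satisfy $g_u(z)\le N_0+Cz\prod_i\{g_i(z)+qz\}$. For a small constant $z>0$, induction gives $g_u(z)\le N_0+1$. Hence there are only polynomially many functions of grade at most $k^*$. All of them can be evaluated in one upward pass, using stored values at the sampled columns.

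**Approximation error.** Let $\Pi_{i,k}$ be the projection on $F'_{i,k}$, and let $\Pi_{i,k^*+1}$ be the identity. Put
$$r_{i,0}=\bar\mu_i=\Pi_{i,0}\mu_i,\qquad r_{i,k}=(\Pi_{i,k}-\Pi_{i,k-1})\mu_i.$$
The entries of $\bar\mu_i$ lie in $[\eta,1/\eta]$. For $k\ge1$ the entries of $r_{i,k}$ have norm at most $\beta a_{k-1}\le8\beta a_k$.

Fix $2\le k\le k^*$ and a coordinate $h$. Expand $U_h$ as the sum of the terms $U_y(r_{1,k_1},\dots,r_{d,k_d})_h$. The terms with $\sum_ik_i<k$, divided by $\hat Z$, belong to $F_{u,k}$.

Among the other terms, those with at least two positive indices have total norm at most $C\beta^2a_k$. This follows from $\sum_{j+j'=s}a_ja_{j'}\le Ca_s$ and $\sum_{s\ge k}a_s\le Ca_k$. The remaining terms add up to $G=\sum_iG_i$, where
$$G_i=U_y(\bar\mu_1,\dots,e_i,\dots,\bar\mu_d)_h,\qquad e_i=\mu_i-\Pi_{i,k-1}\mu_i.$$
The entries of $e_i$ have norm at most $8\beta a_k$. Thus
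$$\operatorname{dist}((\mu_u)_h,F_{u,k})\le C\xi+C\beta^2a_k+\Big(\int G^2Z/\hat Z^2\Big)^{1/2}\le C_1\beta a_k, \tag{A.2}$$
with a constant $C_1\ge2$. Since $a_k(\lambda_u)=2^{k/(2D)}a_k$, this proves (A.1) for $k>k_0=2D\log_2C_1$.

For $k\le k_0$ we need a sharper bound on the integral. Let $Z^0$ and $Z_i^0$ be $Z$ and $Z_i$ with every $\mu_j$ replaced by $\bar\mu_j$. The event
$$E_i=\{\tilde Z_i\ge Z_i/2,\ Z_i\ge Z_i^0/2\}$$
does not involve $x_i$. By Chebyshev's inequality its complement has $\rho$-measure at most $C\beta^2$.

On any $E_i$ we have $Z/\hat Z^2\le8\eta^{-4}/Z^0$. Outside all of them we use $G^2\le d\sum_iG_i^21(E_i^c)$ and the independence of $e_i$ and $E_i$. Also $\int G_iG_j/Z^0=0$ for $i\ne j$, because $e_i$ has mean zero on each cell of the partition at $i$. Therefore
$$\int G^2Z/\hat Z^2\le8\eta^{-4}\sum_i\int G_i^2/Z^0+C\beta^2(\beta a_k)^2. \tag{A.3}$$

In the numerator of $G_i^2/Z^0$, replace $e_i$ by an independent copy $e'_i$. This costs a factor of at most $\eta^{-2}$, since it amounts to changing one argument of $Z^0$.

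Fix $y$ and the cells, and put $M_i=\bar\mu_i+\sigma e'_i$ with $\sigma=\eta/(8\beta a_k)$. These vectors satisfy the hypothesis of Lemma A.1, and $EZ_y(M)=Z^0$. By orthogonality,
$$\operatorname{Var}U_y(M)_h\ge\sigma^2\sum_iE\,U_y(\bar\mu_1,\dots,e'_i,\dots,\bar\mu_d)_h^2$$
and
$$\int\operatorname{Var}Z_y(M)=\sum_{S\ne\emptyset}\sigma^{2|S|}\big\|Z_y\big((e_i)_{i\in S},(\bar\mu_i)_{i\notin S}\big)\big\|^2.$$
Each function in the last sum is an orthogonal projection of $Z-\Pi_{i,k-1}Z$, for any $i\in S$. The latter has norm at most $C\xi$ by Lemma A.3, because $F'_{i,k-1}$ contains the $\psi_{i,s}$. Lemma A.1, together with (A.3) and $\int Z^0=1$, now gives
$$\int G^2Z/\hat Z^2\le(\beta a_k)^2\big\{512\eta^{-8}\kappa_\ell^2+C\beta^2+C(1+\sigma)^{2d}\xi^2\big\}.$$

Choose $\ell$ so that the first term in braces is at most $1/16$, and then choose $\beta$ small. For $k\le k_0=O(L)$ we have $a_k\ge8^{-k_0}$, whereas $\xi\le2^{-k^*/2}$. So if $k^*$ is a large enough multiple of $L$, both $(1+\sigma)^d\xi$ and $\xi/(\beta a_k)$ are as small as we please. The middle expression in (A.2) is then at most $\beta a_k$. This completes the proof of (A.1).

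Finally, apply Lemma A.2 to the block of depth 1 at the root. The conditional probability of the root observation $y$ is $Z/\sum_yZ$. The estimate $\tilde Z/\sum_y\tilde Z$ has mean error $O(2^{-k^*/2})$, which is below $\delta/(2n)$ for suitable $k^*=O(L)$. With Section A.1 this proves the theorem. □

## REFERENCES

Abe, N. and Warmuth, M. K. (1992), "On the computational complexity of approximating distributions by probabilistic automata," *Machine Learning*, 9, 205-260.

Awerbuch, B. and Kleinberg, R. (2008), "Online linear optimization and adaptive routing," *Journal of Computer and System Sciences*, 74, 97-114.

Bodlaender, H. L. and Engelfriet, J. (1997), "Domino treewidth," *Journal of Algorithms*, 24, 94-123.

Cedillo Vayson de Pradenne, C. and Cotler, J. (2026), "Proper agnostic learning of matrix product states and tree tensor networks," arXiv:2609.30148.

Cryan, M., Goldberg, L. A., and Goldberg, P. W. (2001), "Evolutionary trees can be learned in polynomial time in the two-state general Markov model," *SIAM Journal on Computing*, 31, 375-397.

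Daskalakis, C. and Papadimitriou, C. (2015), "Sparse covers for sums of indicators," *Probability Theory and Related Fields*, 162, 679-705.

Efron, B. and Stein, C. (1981), "The jackknife estimate of variance," *Annals of Statistics*, 9, 586-596.

Frieze, A., Kannan, R., and Vempala, S. (2004), "Fast Monte-Carlo algorithms for finding low-rank approximations," *Journal of the ACM*, 51, 1025-1041.

Haussler, D. (1992), "Decision theoretic generalizations of the PAC model for neural net and other learning applications," *Information and Computation*, 100, 78-150.

Hsu, D., Kakade, S. M., and Zhang, T. (2012), "A spectral algorithm for learning hidden Markov models," *Journal of Computer and System Sciences*, 78, 1460-1480.

Ibarra, O. H. and Kim, C. E. (1975), "Fast approximation algorithms for the knapsack and sum of subset problems," *Journal of the ACM*, 22, 463-468.

Impagliazzo, R., Paturi, R., and Zane, F. (2001), "Which problems have strongly exponential complexity?" *Journal of Computer and System Sciences*, 63, 512-530.

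Kanamori, T., Hido, S., and Sugiyama, M. (2009), "A least-squares approach to direct importance estimation," *Journal of Machine Learning Research*, 10, 1391-1445.

Kim, S.-H. (2000), "Hyper-EM for large recursive models of categorical variables," *Computational Statistics and Data Analysis*, 33, 401-424.

Kim, Seong-Ho and Kim, Sung-Ho (n.d.), "A divide-and-conquer method for large recursive models with incomplete categorical data," manuscript, Korea Advanced Institute of Science and Technology.

Koehler, F. and Mossel, E. (2022), "Reconstruction on trees and low-degree polynomials," in *Advances in Neural Information Processing Systems 35*; arXiv:2109.06915.

Lauritzen, S. L. (1995), "The EM algorithm for graphical association models with missing data," *Computational Statistics and Data Analysis*, 19, 191-201.

Lauritzen, S. L. and Spiegelhalter, D. J. (1988), "Local computations with probabilities on graphical structures and their application to expert systems," *Journal of the Royal Statistical Society*, Ser. B, 50, 157-224.

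Mossel, E. and Roch, S. (2006), "Learning nonsingular phylogenies and hidden Markov models," *Annals of Applied Probability*, 16, 583-614.

Parikh, A. P., Song, L., Ishteva, M., Teodoru, G., and Xing, E. P. (2012), "A spectral algorithm for latent junction trees," in *Proceedings of the 28th Conference on Uncertainty in Artificial Intelligence*; arXiv:1210.4884.

Roch, S. (2006), "A short proof that phylogenetic tree reconstruction by maximum likelihood is hard," *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 3, 92-94.
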